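# From Group-Strategyproofness Back to Cost Shares: A Tight Budget Balance Bound for Steiner Trees and Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Steiner forest game, each player wants two vertices of an edge-weighted graph to be connected and has a private value for this service. A mechanism collects bids, decides whom to service, and sets prices. Group-strategyproof mechanisms that recover half of the cost are known. Könemann, Leonardi, Schäfer, and van Zwam showed that cross-monotonic cost sharing methods cannot guarantee more, even for Steiner trees. Their bound does not cover other group-strategyproof mechanisms, which in some games do strictly better than cross-monotonic ones.

We remove the assumption of cross-monotonicity. For every $\epsilon>0$, some instance of the Steiner tree game has no deterministic, group-strategyproof, $(2-\epsilon)$-budget balanced mechanism, whatever its running time. The result holds in the standard model, with no positive transfers, voluntary participation, consumer sovereignty, and players who may decline service. In this model the best budget balance factor is therefore exactly 2 for the Steiner tree and Steiner forest games. The same holds for the metric traveling salesman game.

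## 1 Introduction

**The games.** An instance of the *Steiner forest game* is an undirected graph with non-negative edge costs, together with a finite set $U$ of players, each of whom owns a pair of terminals. Servicing a set $Q\subseteq U$ means buying edges that connect the pair of every player in $Q$. In the *Steiner tree game*, each player owns one terminal, which must be connected to a common root $r$. In the *traveling salesman game*, the terminals and the root lie in a metric space, and servicing $Q$ means buying a closed tour through $r$ and the terminals of $Q$. In each game, $\mathrm{opt}_Q$ is the minimum cost of servicing $Q$.

**Cost sharing mechanisms.** We use the model of [2, 3, 12]. A *mechanism* deterministically maps each bid vector $b\in\mathbb R^U$ to a serviced set $Q$, a solution of some cost $c(Q)$ for it, and prices $p_i$. Throughout the paper, mechanisms satisfy the following three conditions.

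- *No positive transfers:* $p_i\ge 0$.
- *Voluntary participation:* $p_i=0$ for $i\notin Q$, and $p_i\le b_i$ for $i\in Q$.
- *Consumer sovereignty:* every player has a bid that guarantees service, whatever the others bid.

In particular, a player can decline service by bidding $-1$.

A player with value $v_i$ has utility $v_i-p_i$ if serviced, and utility $0$ otherwise. The mechanism is *group-strategyproof* if no coalition can misreport its values so that one of its members gains and none of them loses. It is *$\alpha$-budget balanced* if every outcome satisfies
$$\frac{c(Q)}{\alpha}\;\le\;\sum_{i\in Q}p_i\;\le\;\mathrm{opt}_Q .$$

A *cost sharing method* assigns a share $\xi_Q(i)\geq 0$ to each player $i$ in each set $Q$. It is *cross-monotonic* if no share increases when $Q$ grows. Moulin and Shenker [9] turn such methods into group-strategyproof mechanisms. In this way, Jain and Vazirani [4] obtained the factor 2 for the Steiner tree and traveling salesman games, and Könemann, Leonardi, and Schäfer [5] obtained it for Steiner forests. Immorlica, Mahdian, and Mirrokni [2] developed an averaging technique for proving lower bounds on cross-monotonic methods. Könemann, Leonardi, Schäfer, and van Zwam [6] adapted it to show that no such method beats the factor 2 for Steiner trees.

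Cross-monotonicity is not necessary for group-strategyproofness. The equivalences between the two in [2] need additional axioms, and without them the difference is real. For edge cover, cross-monotonic methods cannot beat the factor 2 [2], yet Immorlica and Pountourakis [3] found a group-strategyproof mechanism that is exactly budget balanced.

Pountourakis and Vidali [12] characterized all group-strategyproof mechanisms and constructed cost functions for which the budget balance factor is unbounded. They asked how their characterization could be used to obtain mechanisms or lower bounds for specific problems. The closest such lower bound that we know is $19/18$, for set cover [3].

**Our contribution:** Could a mechanism that abandons cross-monotonicity improve on those of [4, 5]? We show that it cannot.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is an instance of the Steiner tree game for which no mechanism in the above model is both group-strategyproof and $(2-\epsilon)$-budget balanced. The same holds for the traveling salesman game.*

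No assumption is made about running time, symmetry, or tie-breaking.

**Corollary 1.** *In the above model, the best budget balance factor that group-strategyproof mechanisms can guarantee is exactly 2 for each of the Steiner tree, Steiner forest, and traveling salesman games. For the weighted set cover game it is at least 2.*

The first statement combines Theorem 1 with [4, 5]. For the second, take a Steiner tree instance and offer every set $Q$ of players at weight $\mathrm{opt}_Q$. This set cover game has the same cost function, because $\mathrm{opt}$ is monotone and subadditive.

Two features of the model are essential. Exact budget balance is possible if players cannot decline service [2]. It is also possible if one only excludes deviations from which *every* member gains, by offering the players their marginal costs one at a time [7, 8]. Our proof uses compactness, and we give no explicit bound on the size of the instance.

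The main obstacle is free riding. A general mechanism may service some players for nothing and let their presence raise the prices of others. We assume a factor below 2 and use Ramsey theory to obtain cost shares that depend only on the distances between the players and on their order. We then rule out free riding at a positive distance in two steps.

1. Players on a short path cannot give anyone off the path a free ride. Otherwise free rides could be chained until they reach a distant terminal. This would nearly double the cost while adding almost no revenue.
2. No other set of players can give a free ride either. Otherwise a short path would be charged once for each of its many length scales, like an online algorithm on the diamond graphs of Imase and Waxman [1].

Without free riding, enough of cross-monotonicity remains to run the averaging argument of [2, 6].

**Organization of the paper:** Section 2 derives the inequality that replaces cross-monotonicity. Section 3 describes the instances and constructs the invariant cost shares. Section 4 rules out free riding, and Section 5 completes the proof of Theorem 1.

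## 2 Cost shares of group-strategyproof mechanisms

Fix a group-strategyproof mechanism with player set $U$. We need two known facts. The first appears in [2] and in [12, Section 3.1]. The second is condition (b) of fence monotonicity with $L=\emptyset$ [12, Definition 4 and Theorem 1].

**Theorem 2** ([2, 12]). *There is a cost sharing method $\xi$ such that player $i$ pays $\xi_Q(i)$ whenever $Q\ni i$ is the serviced set. Moreover, every player belongs to a set $S\subseteq U$ such that*
$$\xi_S(i)=\min\{\xi_X(i): i\in X\subseteq U\}\qquad\text{for all } i\in S. \tag{1}$$

We set $\xi_Q(i):=0$ for $i\notin Q$ and write $\xi(Q):=\sum_{i\in Q}\xi_Q(i)$. If the bids of some players are frozen, the mechanism induced on the others is again group-strategyproof and satisfies the three conditions of the model. Theorem 2 therefore applies to it as well.

The next observation is standard.

**Lemma 1.** *Suppose that $i$ is serviced at $b$ at a price $p<b_i$. Let $b'$ arise from $b$ by changing the bid of $i$ to some $b_i'>p$. Then $i$ is serviced at $b'$ at price $p$. Every other player $j$, with value $b_j$, has the same utility at $b$ and at $b'$.*

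*Proof.* With value $b'_i$, player $i$ can obtain positive utility by bidding $b_i$. Hence $i$ is serviced at $b'$, at a price of at most $p$. The price is not smaller than $p$, since otherwise $i$ would misreport when its value is $b_i$. Thus $i$ is indifferent between the two bids under either value. If some $j$ preferred one outcome, then $\{i,j\}$ could deviate profitably from the other. $\square$

**Stable sets.** Let $O\subseteq U$ be a set of players, called *observers*, and let $\eta>0$ differ from every cost share. A set $X\subseteq U$ is *$(O,\eta)$-stable* if

- (S1) $\xi_X(i)<\eta$ for all $i\in X\cap O$, and
- (S2) every non-empty $R\subseteq O\setminus X$ contains a player $i$ with $\xi_{X\cup R}(i)>\eta$.

This is a variant, without ties, of the notion of stability in [12].

Let $h$ exceed $\eta$ and all cost shares. By consumer sovereignty and strategyproofness, the bid $h$ guarantees service. For $L\subseteq U\setminus O$, let $b^L$ be the bid vector in which $L$ bids $h$, the observers bid $\eta$, and everyone else bids $-1$.

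**Lemma 2.** *There is exactly one $(O,\eta)$-stable set $X$ with $X\setminus O=L$, and it is the set serviced at $b^L$.*

*Proof.* When all bids lie in $\{-1,\eta,h\}$, a truthful player is serviced if and only if its utility is positive. By Lemma 1, the serviced set therefore does not change when a serviced observer who pays less than $\eta$ moves its bid between $\eta$ and $h$.

Let $X$ be the set serviced at $b^L$. Then $X\setminus O=L$, and (S1) holds. Raise the bids of $X\cap O$ to $h$, one at a time. The serviced set is still $X$. Suppose that $R$ violates (S2). The coalition $O\setminus X$ can then bid $h$ on $R$ and $-1$ elsewhere, so that $X\cup R$ is serviced. The members of $R$ gain and no member of the coalition loses, a contradiction.

Conversely, let $X$ be stable with $X\setminus O=L$. Let $X$ bid $h$, let $O\setminus X$ bid $\eta$, and let the others bid $-1$. By (S2) and voluntary participation, exactly $X$ is serviced. By (S1), this remains true as the bids of $X\cap O$ are lowered to $\eta$, one at a time. The resulting vector is $b^L$. $\square$

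The following lemma is our substitute for cross-monotonicity. It lets each player use the best of its prices from a family of stable sets.

**Lemma 3.** *Let $\mathcal X$ be a family of $(O,\eta)$-stable sets whose union is $U$, and let $\pi(i):=\min\{\xi_X(i): i\in X\in\mathcal X\}$. Then there is a set $S$ with $O\subseteq S\subseteq U$ and*
$$\xi(S)\;\le\;\sum_{i\in U\setminus O}\pi(i)+\eta\,|O|. \tag{2}$$

*Proof.* For $i\notin O$, let $v_i$ be the lowest price at which $i$ is serviced, taken over all bid vectors in which every observer bids $\eta$. Lemma 2 gives $v_i\le\pi(i)$. Put $v_i:=\eta$ for $i\in O$, and let $S$ be the set serviced at $v$. Voluntary participation gives (2), so it remains to show that $O\subseteq S$.

Take $v$ as the vector of true values. Every player outside $O$ has utility zero. Suppose that some observer $o$ is not serviced. Then all members of the coalition $U':=(U\setminus O)\cup\{o\}$ have utility zero.

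Freeze the bids of $O\setminus\{o\}$ at $\eta$, and consider the induced mechanism on $U'$. In this mechanism, the lowest price of a player $i\notin O$ is at most $v_i$. The lowest price of $o$ is less than $\eta$, by Lemma 2 and the fact that $o$ belongs to a stable set.

By Theorem 2, the induced mechanism has a set $S'\ni o$ in which every member pays its lowest price. The coalition $U'$ obtains this outcome by bidding $h$ on $S'$ and $-1$ elsewhere. Then $o$ gains and no member loses, a contradiction. $\square$

## 3 An invariant cost sharing method

**The instances.** Let $(Z,d)$ be a finite metric space of diameter at most 2, with one player at each point. Add a root $r$ at distance 1 from every point. This gives a metric on $Z\cup\{r\}$, and hence a traveling salesman instance.

For the Steiner tree instance, take the complete graph on $Z\cup\{r\}$ with these distances as edge costs. For every non-empty $H\subseteq Z$ of diameter at most 1, add a Steiner vertex that is joined to each point of $H$ by an edge of cost $1/2$. These vertices do not shorten any distance in $Z\cup\{r\}$.

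Let $C(S):=\mathrm{opt}_S$ in the Steiner tree game and $C(S):=\mathrm{opt}_S/2$ in the traveling salesman game.

**Lemma 4.** *In both games, the following hold for all non-empty $S\subseteq Z$ and all $z\in Z$.*

1. *$C(\{z\})=1$ and $C(S\cup\{z\})\le C(S)+d(z,S)$.*
2. *If $S$ has diameter at most 1, then $C(S)\le 1+|S|/2$.*
3. *If $S$ contains $m\geq 1$ points with pairwise distances at least $\rho$, where $0<\rho\le2$, then $C(S)\ge m\rho/2$.*

*Proof.* For the first claim, attach $z$ to a nearest point of $S$ by an edge or by a detour. For the second, use the star of the Steiner vertex of $S$ together with one edge to the root, or use any tour. For the third, every closed walk through $r$ and the $m$ points has length at least $2+(m-1)\rho\ge m\rho$. Doubling a Steiner tree gives such a walk. $\square$

We use nothing else about the two games, so we treat them together. Fix one of them and a number $\alpha\in[1,2)$. For the rest of the paper we assume, for a contradiction, that all of the above instances have $\alpha$-budget balanced group-strategyproof mechanisms. After rescaling bids and prices in the traveling salesman case, their cost shares satisfy
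$$C(S)/\alpha\;\le\;\xi(S)\;\le\;C(S). \tag{3}$$

**Configurations.** In [6], cost shares are made symmetric by averaging. An average of group-strategyproof methods need not be group-strategyproof, so we use Ramsey theory instead.

A *configuration* is a finite, linearly ordered set of players with a pseudometric whose values are rational and at most 2. Subsets of configurations are configurations. Isomorphisms and copies preserve both distances and order.

A *space* is a configuration in which distinct points have positive distance. An *expansion* of a space replaces each point by one or more *clones*, which are at distance zero from each other and consecutive in the order. We write $W^M$ for the expansion of $W$ with $M$ clones per point. The cost of a minimum spanning tree of a configuration $A$ is $\mathrm{mst}(A)$.

**Theorem 3** (Nešetřil [10]; see also [11, Theorem 11]). *Let $A$ and $B$ be finite linearly ordered metric spaces, and fix a finite set of colors. There is a finite linearly ordered metric space $Z$ such that, for every coloring of the copies of $A$ in $Z$, some copy of $B$ has all its copies of $A$ colored alike.*

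Iterating over the subspaces $A$ of $B$ gives the form that we use. Given $B$ and a finite set of colors, there is a $Z$ such that every coloring of the subsets of $Z$ of size at most $|B|$ admits a copy of $B$ in which isomorphic subsets have the same color.

**Lemma 5.** *There are numbers $\xi_A(i)\ge0$, defined for all configurations $A$ and all $i\in A$ and invariant under isomorphism, with the following properties for non-empty $A$.*

- (P1) *$\xi(A)\le1+\mathrm{mst}(A)$.*
- (P2) *If $A$ is an expansion of a space with $q$ points and diameter at most 1, then $\xi(A)\le 1+q/2$.*
- (P3) *If $A$ contains $m\ge1$ points with pairwise distances at least $\rho\in(0,2]$, then $\xi(A)\ge m\rho/(2\alpha)$.*

*Call $\eta>0$ admissible if it is none of the countably many numbers $\xi_A(i)$. For every configuration $U$, every $O\subseteq U$, and every admissible $\eta$, the following also hold.*

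- (P4) *Every player of $U$ belongs to a set $S\subseteq U$ that satisfies (1).*
- (P5) *For every $L\subseteq U\setminus O$ there is an $(O,\eta)$-stable set $X\subseteq U$ with $X\setminus O=L$.*
- (P6) *The statement of Lemma 3 holds.*

*Proof.* List the configurations, up to isomorphism, as $A_1,A_2,\dots$. Let $B_n$ be the disjoint union of $A_1,\dots,A_n$, ordered one after another, with distance 2 between different parts. Choose $\gamma_n\in(0,1/n]$ smaller than every positive distance in $B_n$. Replace each zero distance between distinct points by $\gamma_n$. The result is an ordered metric space $B_n'$, and subsets that are isomorphic in $B_n$ remain isomorphic in $B'_n$.

Take $Z$ as in the iterated form of Theorem 3 for $B_n'$. Truncate the distances of $Z$ at 2, which does not affect its copies of $B_n'$, and consider the assumed mechanism for the resulting instance. Color each set of at most $|B_n|$ players by the list of its cost shares, taken in order and rounded down to multiples of $1/n$. These shares are at most $2|B_n|$ by (3) and Lemma 4, so the set of colors can be fixed before $Z$ is chosen.

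Select a copy of $B_n'$ in which isomorphic subsets have the same color, and freeze all bids outside it at $-1$. This yields a group-strategyproof mechanism on $B_n$. Its shares $\xi^n$ differ by less than $1/n$ at corresponding players of isomorphic subsets.

For fixed $j$, the shares on $A_j$ are bounded as $n$ varies. By diagonalization, pass to a subsequence along which they converge for every $j$, and let $\xi$ be the limit. Now fix a configuration $U=A_j$ and freeze the bids outside $U$ at $-1$. We obtain group-strategyproof mechanisms on $U$ whose shares converge to $\xi$ on every subset of $U$.

Properties (P1)–(P3) follow from Lemma 4 and (3), since $\gamma_n\to0$. For (P4), apply Theorem 2 for each $n$ and take a set $S$ that occurs infinitely often.

Finally, let $\eta$ be admissible. For large $n$, each share $\xi^n_X(i)$ with $X\subseteq U$ lies strictly on the same side of $\eta$ as $\xi_X(i)$. Thus $\xi^n$ and $\xi$ have the same stable sets in $U$. Lemma 2 gives (P5). Lemma 3 gives (P6), again by taking a set $S$ that occurs infinitely often. $\square$

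From now on, $\xi$ denotes this limit. By (P1), every expansion $A$ of a space with $q$ points has $\xi(A)\le 2q$, regardless of the number of clones.

## 4 Ruling out free riders

Let $P$ and $R$ be disjoint non-empty subsets of a space. If $Y$ is an expansion of $P$, then $Y\cup R$ denotes the corresponding expansion of $P\cup R$, with a single clone for each point of $R$.

We say that $P$ *frees* $R$ if, for every $\epsilon>0$, there is an expansion $Y$ of $P$ with
$$\xi_{Y\cup R}(x)\le\epsilon\qquad\text{for all }x\in R .$$
If $P$ does not free $R$, then all sufficiently small $\eta>0$ satisfy
$$\max_{x\in R}\ \xi_{Y\cup R}(x)>\eta\qquad\text{for every expansion } Y\text{ of }P. \tag{4}$$

Our goal is to prove that no set frees another. We first show how sets that free nothing give rise to stable sets.

**Lemma 6.** *Let $W$ be a space, and let $\mathcal P$ be a family of non-empty subsets of $W$, none of which frees a subset of $W$. For every sufficiently small admissible $\eta$, there are a number $M$ and a clone $x^\circ\in W^M$ of each $x\in W$ with the following property. For all $P\in\mathcal P$ and $B\subseteq W$, the set $P^M$ is $(B^\circ,\eta)$-stable, where $B^\circ:=\{x^\circ:x\in B\}$.*

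*Proof.* Let $\eta$ be so small that (4) holds for all $P\in\mathcal P$ and all non-empty $R\subseteq W\setminus P$. This gives (S2) for every $M$ and every choice of clones.

Since $\xi(P^M)\le2|W|$, at most $2|W|/\eta$ players pay $\eta$ or more in $P^M$. Take $M>2|W||\mathcal P|/\eta$. Then each $x$ has a clone $x^\circ$ that pays less than $\eta$ in all the sets $P^M$ with $P\in\mathcal P$. This gives (S1). $\square$

**Short paths.** Since $\alpha<2$, we can fix a rational $\lambda_0>0$ with
$$\alpha\,(1+3\lambda_0)<2. \tag{5}$$
Note that $\lambda_0<1/3$. A *thread* is a subset of a space that is isometric to $\{0,\delta,2\delta,\dots,\ell\delta\}\subseteq\mathbb R$, where $\delta>0$, $\ell\ge0$, and $\ell\delta\le\lambda_0$. Its points may be ordered in any way. In particular, a single point is a thread.

**Lemma 7.** *No thread frees any set.*

*Proof.* Suppose that a thread $P$, with parameters $\ell$ and $\delta$, frees $R$. Fix $x\in R$. We first build a metric space of locations and then place players on it.

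To *glue* two metric spaces along a common non-empty subspace, we measure distances between them by shortest routes through that subspace. This changes no distance within either space.

*The locations.* Let $\Gamma$ be the cycle $\mathbb Z_{2\ell+1}$ with edges of length $\delta$; for $\ell=0$ it is a single point. Identify $P$ isometrically with $\{0,\dots,\ell\}\subseteq\Gamma$, and glue $\Gamma$ to $P\cup R$ along $P$. Put $g(t):=d(x,t)$ for $t\in\Gamma$, and let $\rho:=\min_t g(t)>0$. Then
$$|g(t)-g(t')|\le d(t,t')\le g(t)+g(t')\qquad\text{for all }t,t'\in\Gamma. \tag{6}$$

Let $J:=\lceil 2/\rho\rceil$, and take copies $\Gamma_j=\{j\}\times\Gamma$ of the cycle for $0\le j\le J$. Between consecutive copies, define
$$d\big((j,u),(j-1,t)\big):=g(t-u).$$
By (6) and the rotational symmetry of $\Gamma$, this is a metric on $\Gamma_{j-1}\cup\Gamma_j$. Glue these $J$ spaces in series. Every point of $\Gamma_J$ then has distance at least $J\rho\ge2$ from $\Gamma_0$.

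For each $(j,u)$ with $j\ge1$, the set
$$\{(j-1,p+u):p\in P\}\cup\{(j,u)\}$$
is isometric to $P\cup\{x\}$. Glue a fresh isometric copy of $P\cup R$ along it. Finally, truncate all distances at 2, which leaves these copies intact. All distances are rational.

*The players.* We construct sets $F_J,F_{J-1},\dots,F_0$ of players, with $F_j$ located on $\Gamma_j$. Several players may share a location. Let $F_J$ consist of one player $z$ at $(J,0)$.

Given $F_j$ with $j\ge1$, choose an expansion $Y$ of $P$ such that
$$\sum_{y\in R}\xi_{Y\cup R}(y)\le\frac{\lambda_0}{J\,|F_j|}. \tag{7}$$
For each $f\in F_j$, create a copy of the configuration $Y\cup R$ in which $f$ plays the role of $x$ and all other players are new. If $f$ is located at $(j,u)$, place these players on the copy of $P\cup R$ that was attached for $(j,u)$. Let $F_{j-1}$ consist of all the new players that correspond to members of $Y$.

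Each new copy shares only one player with those created before it. Its order can therefore be merged with the order constructed so far. In the end, the players form a configuration $U$.

*The contradiction.* Let $\pi(i):=\min\{\xi_X(i):i\in X\subseteq U\}$. Every player outside $F_0$ plays the role of a member of $R$ in one of the copies. Summing (7) over all copies gives
$$\sum_{i\in U\setminus F_0}\pi(i)\le\lambda_0 .$$
All of $F_0$ lies on $\Gamma_0$, so $\mathrm{mst}(F_0)\le2\ell\delta\le2\lambda_0$. By (P1),
$$\sum_{i\in F_0}\pi(i)\le\xi(F_0)\le1+2\lambda_0 .$$

By (P4), there is a set $S\ni z$ with $\xi(S)=\sum_{i\in S}\pi(i)$. If $S$ misses $F_0$, then (P3) gives $1/\alpha\le\xi(S)\le\lambda_0<1/3$, which is false. Otherwise $S$ contains two players at distance 2. Then (P3) gives $2/\alpha\le\xi(S)\le1+3\lambda_0$, contradicting (5). $\square$

**Arbitrary sets.** We need the known *ordering property* of metric spaces (see [10, 11]). We include its usual derivation from Theorem 3 in order to control the distances.

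**Lemma 8.** *Let $D$ be a space of diameter $\lambda>0$. There is a space $\Omega$ of diameter at most $\lambda$ such that, for every linear order $\prec$ on $\Omega$, the ordered metric space $(\Omega,\prec)$ contains a copy of $D$.*

*Proof.* Form a space $B$ from the following parts, ordered one after another, with distance $\lambda$ between different parts:

- a copy of $D$;
- a copy of $D$ with its order reversed;
- for each positive distance $e$ in $D$, a triple $u<v<w$ with $d(u,v)=d(v,w)=\lambda$ and $d(u,w)=e$.

Take $Z$ from the iterated form of Theorem 3, for $B$ and two colors. Given a second order $\prec$ on $Z$, color each pair according to whether the two orders agree on it. In some copy of $B$, the color of a pair depends only on its distance. Transitivity in the triples shows that each distance $e$ has the same color as $\lambda$. Hence the two orders agree on all pairs of this copy, or on none. In either case $(Z,\prec)$ contains a copy of $D$.

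Choose a rational $\delta>0$ such that all distances in $D$ are integer multiples of $\delta$. To obtain $\Omega$, round the distances of $Z$ up to multiples of $\delta$ and truncate them at $\lambda$. This preserves the triangle inequality and all isometric copies of $D$. $\square$

**Lemma 9.** *No subset of a space frees another.*

*Proof.* Suppose that $P_0$ frees $R_0$. Fix $x\in R_0$ and put $T:=(P_0\cup R_0)\setminus\{x\}$. There are expansions $T_1,T_2,\dots$ of $T$ with
$$\xi_{T_n\cup\{x\}}(x)\to0. \tag{8}$$
Let $\lambda:=\min\{\lambda_0,d(x,T)\}$, and fix integers
$$K\ge16/\lambda,\qquad N\ge 8(|T|+4)/\lambda. \tag{9}$$

*Step 1: A diamond graph.* We use a version of the construction in [1] with $N$ parallel branches. Start with one edge of length $\lambda$, whose endpoints form the level $V_0$. In round $k=1,\dots,K$, replace every edge by $N$ parallel paths, each consisting of two edges of half the length. The new vertices form the level $V_k$.

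Let $D$ be the shortest-path metric of the final graph, ordered so that deeper levels come first. No round changes the distances between existing vertices. The level $V_k$, for $k\geq1$, has $2^{k-1}N^k$ vertices, with pairwise distances at least $2^{1-k}\lambda$. By (P3), every configuration $S$ that contains an isometric copy of $V_k$ satisfies
$$\xi(S)\ge\frac{N^k\lambda}{2\alpha}\ge\frac{N^k\lambda}{4}. \tag{10}$$

A random *route* is obtained as follows. Start with the original edge, and in each round replace every current edge by one of its $N$ paths, chosen uniformly at random. A route is a shortest path of length $\lambda$ with equal edges, so its vertex set is a thread. Each vertex of $V_j$ lies on the random route with probability $N^{-j}$. Any two vertices lie on a closed walk formed by two routes, so $D$ has diameter $\lambda$.

*Step 2: Choice of the parameters.* Take $\Omega$ from Lemma 8 and substitute it for $x$. That is, every point of $\Omega$ gets the distances to $T$ that $x$ had, and $\Omega$ takes the place of $x$ in the order. Since $\lambda\le d(x,T)$, the result $T\cup\Omega$ is a space.

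For $\omega\in X\subseteq\Omega$, the sequence $\xi_{T_n\cup X}(\omega)$ is bounded by (P1). Pass to a subsequence along which these finitely many sequences all converge. By (8), the limit is zero when $X=\{\omega\}$.

Choose an admissible $\eta\le1/|\Omega|$ that is smaller than all positive limits. By Lemma 7, we may also require the following:

- (4) holds whenever $P$ is a single point of $T$ and $\emptyset\ne R\subseteq\Omega$;
- Lemma 6 applies to $\Omega$ and the family of all threads in $\Omega$.

Fix the number $M$ and the clones $\omega^\circ$ given by Lemma 6. Finally, choose $n$ so large that the shares $\xi_{T_n\cup X}(\omega)$ with positive limit exceed $\eta$, while those with limit zero are less than
$$\mu:=\min\Big\{\eta,\frac1{M|\Omega|}\Big\}.$$
Write $T':=T_n$.

*Step 3: An order of free riding.* Put $\Omega_1:=\Omega$. As long as $\Omega_t\neq\emptyset$, use (P5) to find $X_t\subseteq\Omega_t$ such that $T'\cup X_t$ is $(\Omega_t,\eta)$-stable, and put $\Omega_{t+1}:=\Omega_t\setminus X_t$.

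The set $X_t$ is non-empty, since otherwise any single point of $\Omega_t$ would violate (S2). Hence the sets $X_t$ partition $\Omega$. Each member of $X_t$ pays less than $\eta$ in $T'\cup X_t$, and therefore less than $\mu$.

Let $\prec$ be a linear order on $\Omega$ that lists $X_1$ first, then $X_2$, and so on. By Lemma 8, we may regard $D$ as a subset of $\Omega$ in which deeper levels come first under $\prec$. Consequently,
$$\text{if $X_t$ meets $V_j$ for some $j>k$, then } V_k\subseteq\Omega_t. \tag{11}$$
The order $\prec$ serves only to select this subset. Cost shares are always computed with the original order of $\Omega$.

For a random route $P$, let $a_j$ be the expected total share of the clones of $V_j$ in $P^M$. By (P1),
$$\sum_{j=0}^K a_j\le1+\lambda<2. \tag{12}$$

*Step 4: Every level pays.* Fix $k\in\{1,\dots,K\}$. We show that $a_k\ge\lambda/8$. In the configuration $T'\cup\Omega^M$, take $O:=V_k^\circ$ as the set of observers. Let $\mathcal X$ consist of the following sets.

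- (a) For each point of $T$, the set of its clones in $T'$.
- (b) For each route $P$, the set $P^M$.
- (c) For each $t$ such that $X_t$ meets a level deeper than $k$, all sets $T'\cup\widehat X$ in which $\widehat X$ consists of exactly one clone of each point of $X_t$. For $\omega\in X_t\cap V_k$, this clone must be $\omega^\circ$.

The sets in (a) and (b) are $(O,\eta)$-stable by Step 2. A set in (c) is isomorphic to $T'\cup X_t$, so it satisfies (S1). By (11), the observers outside it are clones of distinct points of $\Omega_t\setminus X_t$. Adding some of them gives a configuration isomorphic to $T'\cup X_t\cup R$ with $R\subseteq\Omega_t\setminus X_t$. Thus (S2) follows from the stability of $T'\cup X_t$.

Every vertex of $D$ lies on a route, so the union $U$ of $\mathcal X$ contains $O$. We apply (P6) to $U$ and bound the numbers $\pi(i)$ in three groups.

First, each set in (a) has total share at most 1, by (P1). The players of $T'$ therefore contribute at most $|T|$.

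Second, each player of $\Omega^M$ that occurs in a set in (c) has $\pi(i)<\mu$. Together, these players contribute at most 1. They include all clones of all levels deeper than $k$.

Third, each remaining player $i$ is a clone of a vertex $w\in V_j$ with $j\le k$. Averaging over the routes through $w$ gives
$$\pi(i)\le\mathbb E\big[\xi_{P^M}(i)\mid w\in P\big]=N^j\,\mathbb E\big[\xi_{P^M}(i)\big].$$
These players contribute at most $\sum_{j\le k}N^ja_j$. By (12), this is at most $N^ka_k+2N^{k-1}$.

We also have $\eta|O|\le1$. The set $S$ given by (P6) contains $O$, so (10) and (2) yield
$$\frac{N^k\lambda}{4}\;\le\;\xi(S)\;\le\; N^ka_k+2N^{k-1}+|T|+2 .$$
By (9), it follows that
$$a_k\ge\frac\lambda4-\frac{|T|+4}{N}\ge\frac\lambda8 .$$
Summing over $k$ gives $\sum_{k=1}^K a_k\ge K\lambda/8\ge2$, which contradicts (12). $\square$

## 5 A lower bound for all group-strategyproof mechanisms

We can now run the averaging argument of [2, 6], with (P6) in place of cross-monotonicity. We restate the main result.

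**Theorem 1.** *For every $\epsilon\in(0,1]$ there is an instance of the Steiner tree game for which no mechanism in the model of Section 1 is both group-strategyproof and $(2-\epsilon)$-budget balanced. The same holds for the traveling salesman game.*

*Proof.* Suppose that the claim fails for one of the two games and some $\epsilon$. Then the assumption of Section 3 holds with $\alpha=2-\epsilon$, so Lemmas 5–9 apply.

Let $q\ge2$ and $m:=q^2$. Let $W$ be a space that consists of $q$ classes $W_1,\dots,W_q$ with $m$ points each, ordered arbitrarily. Distinct points have distance 2 within a class and distance 1 across classes. A *transversal* is a set with exactly one point from each class.

By Lemma 9, no transversal frees any set. We may therefore apply Lemma 6 to the family of all transversals, with an admissible $\eta\le1/m$. Let $M$ and the clones $x^\circ$ be as given by that lemma.

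Every transversal $P$ has diameter 1, so (P2) gives $\xi(P^M)\le1+q/2$. Choose $P$ uniformly at random. For some class $W_j$, the expected total share of its clones in $P^M$ is at most $1/2+1/q$. We can then fix the points of the other classes so that the conditional expectation obeys the same bound. For $x\in W_j$, let $P_x$ consist of these fixed points and $x$. We obtain
$$\sum_{x\in W_j}\ \sum_{i\in\{x\}^M}\xi_{P_x^M}(i)\;\le\; m\Big(\frac12+\frac1q\Big). \tag{13}$$

Apply (P6) to the family $\{P_x^M:x\in W_j\}$ and its union, with the observers $O:=W_j^\circ$. By (13), the clones of $W_j$ contribute at most $m(1/2+1/q)$ to the sum in (2). The clones of the fixed points all lie in any one set $P_x^M$, so they contribute at most $1+q/2$. Moreover, $\eta|O|\le1$.

The resulting set $S$ contains $m$ players with pairwise distance 2. By (P3),
$$\frac m\alpha\;\le\;\xi(S)\;\le\; m\Big(\frac12+\frac1q\Big)+\frac q2+2 .$$
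Dividing by $m=q^2$ gives
$$\frac1\alpha\le\frac12+\frac{3}{2q}+\frac2{q^2}.$$
Since $q$ is arbitrary, $\alpha\ge2$. This contradiction proves the theorem. $\square$
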